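\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\TX}{\mathsf{TX}}
\newcommand{\Sell}{\mathtt{Sell}}
\newcommand{\AP}{\mathtt{AP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\eps}{\varepsilon}

\title{Trading Fees Make MEV Hard to Approximate\\ under Greedy Sequencing Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A miner who orders the swaps of a decentralized exchange can profit from that power, and this profit is called Maximal Extractable Value (MEV). The greedy sequencing rule of Ferreira and Parkes restricts the orders a miner may use. Li et al.\ showed that maximizing MEV under this rule takes polynomial time without a trading fee and is NP-hard with one. They asked whether a good approximation algorithm exists.

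We show that none does unless $\mathrm{P}=\mathrm{NP}$. With $n$ users' transactions and an arbitrage-free initial state, back-running the best single transaction is an $n$-approximation. We prove that, for every fixed rational fee $f\in(0,1)$ and every $\eps>0$, an $n^{1-\eps}$-approximation is NP-hard, even for a constant product pool that starts at the external price. For constant product pools with an arbitrage-free initial state, we also give a $2\lceil n/c\rceil$-approximation that runs in polynomial time for each fixed $c$.

The hard instances above use long numbers. When all numbers are integers written in unary, we show that every constant approximation ratio is still NP-hard. In particular, the problem is strongly NP-hard.
\end{abstract}

\section{Introduction}
Much of the trading in decentralized finance goes through constant function market makers (CFMMs). A CFMM holds reserves of two tokens and prices each swap from its current reserves. What a user receives therefore depends on which swaps were executed earlier.

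That choice belongs to the miner, who can also drop transactions and add its own. The resulting profit is known as \emph{Maximal Extractable Value} (MEV)~\cite{daian}, and the sandwich attack~\cite{zhou} is its standard example. Ferreira and Parkes~\cite{FP} responded with the \emph{greedy sequencing rule}: as long as swaps in both directions remain in the block, the next one must push the price toward its initial value.

The rule leaves the miner some profit, and Li, Zhang, Li, Chen, Chen and Deng~\cite{LZL} studied how to maximize it. Their main result is a dichotomy in the trading fee $f$. An optimal strategy can be found in polynomial time if $f=0$, while finding one is NP-hard for every constant $f>0$. Their reduction is from Partition and concerns exact optimization only. It is consistent with a fully polynomial time approximation scheme, and they suggest looking for approximation algorithms modeled on those for Knapsack~\cite[Section~5]{LZL}.

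\subsection{Our Contributions}
We work in the model of~\cite{LZL} and strengthen the hard side of the dichotomy to a tight inapproximability result. Let $n$ be the number of users' transactions. All our lower bounds hold for every fixed rational $f\in(0,1)$, such as $f=0.3\%$, and for a constant product pool whose initial price equals the external price. Our upper bounds allow any arbitrage-free initial state.

Our main result is that \emph{approximating the optimal profit within $n^{1-\eps}$ is NP-hard for every $\eps>0$} (Theorem~\ref{thm:main}). The exponent is optimal, because including one user's transaction and back-running it already gives ratio $n$. This answers the approximation question of~\cite{LZL} in the negative, unless $\mathrm{P}=\mathrm{NP}$.

Two further results concern the remaining factor $n^{\eps}$. For constant product pools, ratio $2\lceil n/c\rceil$ is achievable in polynomial time for each constant $c$ (Theorem~\ref{thm:alg}). On the other hand, for rational $a>0$, a polynomial time algorithm with ratio $n/(\log n)^a$ would decide 3-colorability of $N$-vertex graphs of maximum degree four in time $2^{O(N^{1/(1+a)})}$ (Theorem~\ref{thm:log}).

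The instances behind these lower bounds contain numbers with polynomially many bits, and their profits are exponentially small compared with the value of the pool. Long numbers are not the only source of difficulty, however. With integer inputs written in unary, every constant ratio is still NP-hard (Theorem~\ref{thm:unary}). So, unlike Knapsack, the problem has no pseudo-polynomial algorithm, exact or with constant ratio, unless $\mathrm{P}=\mathrm{NP}$.

We keep the basic idea of the reduction in~\cite{LZL}. With a fee, the miner loses money by restoring the initial price itself, so it looks for users' transactions that do so exactly. Our task is to rule out every other way back. In particular, the miner can overshoot, spend a profitable transaction just to reverse direction, and repeat this in the hope that the errors cancel. A $p$-adic argument shows that on our instances they never do.

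\subsection{Related Work}

\subsubsection{Sequencing Rules}
Ferreira and Parkes~\cite{FP} introduced verifiable sequencing rules and proved that no such rule removes all risk-free profit. McLaughlin et al.~\cite{clvr} study an ordering rule aimed at low price volatility. Chan, Wu and Shi~\cite{CWS} and Li, Shi and Zhang~\cite{trilemma} drop the requirement that swaps execute one at a time, and study incentive compatible mechanisms.

\subsubsection{Computing MEV}
Without a sequencing rule or a fee, optimal strategies are given in~\cite{BCL,rediswap}. Under the greedy rule with a fee, we know of no lower bound beyond that of~\cite{LZL}. The arbitrage-free interval, the potential function and the upper bound $M$ used below all come from that paper. We rederive what we need about them. Miltersen~\cite{miltersen} proves constant-factor inapproximability for a different problem, that of quoting safely in retroactive liquidity pools.

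\subsubsection{Techniques}
Encoding matchings as digits of integers is classical~\cite{GJ}. Bosboom et al.~\cite{bosboom} use such an encoding to obtain a hardness gap for packing subsets with a prescribed sum. Grouping the constraints of a bounded-degree 3-coloring instance is used by Cygan et al.~\cite{cygan}. Our way of hiding a coloring from each group borrows from zero-knowledge proofs based on secret sharing~\cite{IKOS}. The $p$-adic step is a simple ping-pong argument, in the spirit of Tits~\cite{tits}.

\section{Preliminaries}

\subsection{Constant Function Market Makers}
A pool holds $x$ units of token $\calX$ and $y=F_y(x)$ units of token $\calY$. Here $F_y$ is a decreasing differentiable bijection of $(0,\infty)$ with inverse $F_x$, and the marginal exchange rate $r(x)=-F_y'(x)$ is strictly decreasing. We call $x$ the \emph{state}, and write $x_0,y_0$ for the initial reserves. A \emph{constant product pool} has $F_y(x)=x_0y_0/x$.

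\subsection{Execution of Transactions}
Let $f\in[0,1)$ be the trading fee and put $\gamma=1-f$. The transaction $\Sell(\calX,q)$ changes the state from $x$ to $x+\gamma q$, and we call it \emph{rightward}. The transaction $\Sell(\calY,q)$ changes it to $F_x(F_y(x)+\gamma q)$, and we call it \emph{leftward}. In both cases the sender pays $q$ units and receives whatever leaves the other reserve. We write $\TX(x)$ for the state after executing $\TX$ at $x$. It is an increasing function of $x$.

\subsection{Sequencing Rules}
\begin{definition}[Greedy sequencing rule, \cite{FP}]
A sequence of transactions obeys the greedy sequencing rule if both of the following hold.
\begin{itemize}
\item A rightward transaction that starts at a state $x>x_0$ is followed only by rightward ones.
\item A leftward transaction that starts at a state $x<x_0$ is followed only by leftward ones.
\end{itemize}
\end{definition}

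\section{Miner's Strategy Space}
The tokens have fixed external prices $p_x,p_y>0$. An instance $I$ consists of the pool, these prices, and users' transactions $\TX^1,\dots,\TX^n$. In computational statements all data are rational, and $|I|$ is the length of their encoding. We reserve the word \emph{trade} for a transaction created by the miner.

\begin{definition}[Strategy space, \cite{LZL}]
A strategy is a finite sequence that obeys the greedy sequencing rule and consists of some of the users' transactions, each at most once, and of trades of arbitrary positive real size. Its profit $U$ is the value, at prices $p_x,p_y$, of what the miner receives minus what it pays. The supremum of $U$ over all strategies is $\OPT$.
\end{definition}

An algorithm has \emph{ratio} $\rho(n)$ if, whenever $n$ is large enough, it returns a strategy and a rational number $V$ with $\OPT/\rho(n)\le V\le U$. If the trades have rational sizes, one can take $V=U$. Our lower bounds use only that $\OPT/\rho(n)\le V\le\OPT$, so they also apply to estimating the optimal profit.

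\subsection{Arbitrage-Free Interval}
Define
\[
\pi_+(x)=p_y r(x)-p_x/\gamma,\qquad \pi_-(x)=p_x-p_y r(x)/\gamma .
\]
A trade that sweeps an interval $[a,b]$ earns $\int_a^b\pi_+$ if it is rightward and $\int_a^b\pi_-$ if it is leftward. Round trips never pay, since
\begin{equation}\label{eq:round}
\pi_+(x)+\pi_-(x)=-(1/\gamma-1)\,(p_x+p_yr(x))\le 0 .
\end{equation}
Let $L$ be the zero of the decreasing function $\pi_+$, and $R\ge L$ the zero of the increasing function $\pi_-$. Then $[L,R]$ is the \emph{arbitrage-free interval}. \textbf{Throughout the paper we assume $x_0\in[L,R]$.} This includes the case $r(x_0)=p_x/p_y$ studied in~\cite{LZL}.

The \emph{potential} of a state is the profit from trading to the nearest point of $[L,R]$:
\[
\phi(x)=\begin{cases}\int_x^L\pi_+, & x<L,\\ 0,& L\le x\le R,\\ \int_R^x\pi_-, & x>R.\end{cases}
\]
It is nonnegative and convex. The \emph{gain} of a user's transaction that moves the state from $x$ to $x'$ is $\phi(x')-\phi(x)$. The \emph{waste} of a trade from $x$ to $x'$ is $\phi(x)-\phi(x')$ minus the profit of the trade. Since $\phi(x_0)=0$, telescoping gives
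\begin{equation}\label{eq:account}
U=\sum\text{gains}-\sum\text{wastes}-\phi(\text{final state}).
\end{equation}

\begin{lemma}\label{lem:waste}
Every trade has nonnegative waste. A rightward trade within $(0,L]$ and a leftward trade within $[R,\infty)$ have zero waste. If a trade sweeps a set containing $[a,b]\subseteq[L,R]$, its waste is at least $\int_a^b|\pi_+|$ if it is rightward, and at least $\int_a^b|\pi_-|$ if it is leftward.
\end{lemma}
\begin{proof}
The waste of a rightward trade is the integral of $-\phi'-\pi_+$ over the swept interval. The integrand equals $0$ below $L$, equals $|\pi_+|$ on $[L,R]$, and equals $-\pi_+-\pi_-\ge0$ above $R$. For a leftward trade the integrand is $\phi'-\pi_-$, which on the same three ranges equals $-\pi_+-\pi_-$, $|\pi_-|$ and $0$.
\end{proof}

\subsection{Normal Strategies}
\begin{definition}
A strategy is \emph{normal} if (i) every rightward transaction starts at a state $x\le x_0$ and every leftward one at a state $x\ge x_0$, and (ii) no three trades are consecutive.
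\end{definition}

Condition (i) implies the greedy sequencing rule. By (ii), a normal strategy with $j$ users' transactions has length at most $3j+2$.

\begin{lemma}\label{lem:normal}
For every strategy there is a normal strategy that earns at least as much and uses a subset of its users' transactions.
\end{lemma}
\begin{proof}
Consider the first transaction that violates (i), say a rightward one. It and all later transactions are rightward and take place above $x_0\ge L$, where $\pi_+\le0$. Deleting them does not lower the profit. The leftward case is symmetric.

Next consider a maximal run of consecutive trades, from state $a$ to state $b$. If they all have the same direction, merge them. Otherwise, by (i), the path they trace passes through $x_0$. Replace the run by a trade from $a$ to $x_0$ and a trade from $x_0$ to $b$, omitting any of length zero. Both satisfy (i). At almost every point this removes equally many rightward and leftward crossings, so by~\eqref{eq:round} the profit does not drop.
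\end{proof}

\section{Strategies under Greedy Sequencing Rule}
Section~\ref{sec:upper} bounds the optimal profit by that of short strategies, and Section~\ref{sec:alg} turns the bound into an algorithm. Section~\ref{sec:gap} gives our reduction. Section~\ref{sec:hard} derives the lower bounds.

\subsection{Upper Bounds of Optimal Profits}\label{sec:upper}
\begin{definition}[Arbitragable profit, \cite{LZL}]
For a user's transaction $\TX$, let $\AP(\TX)=\phi(\TX(x_0))$. Put $M=\sum_i\AP(\TX^i)$ and $A=\max_i\AP(\TX^i)$.
\end{definition}

The inequality $\OPT\le M$ in the next lemma is~\cite[Lemma~2]{LZL}.

\begin{lemma}\label{lem:gain}
Suppose a normal strategy executes a user's transaction $\TX$ at $x$ with positive gain. Then $R<\TX(x)\le\TX(x_0)$ if $\TX$ is rightward, and $\TX(x_0)\le\TX(x)<L$ if it is leftward. Hence the gain is at most $\AP(\TX)$. Moreover, $A\le\OPT\le M\le nA$.
\end{lemma}
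\begin{proof}
Let $\TX$ be rightward; the other case is symmetric. As $\phi$ is nonincreasing on $(0,R]$, a positive gain requires $\TX(x)>R$. As $x\le x_0$, we have $\TX(x)\le\TX(x_0)$. So the gain is at most $\phi(\TX(x))\le\AP(\TX)$. Now $\OPT\le M$ follows from~\eqref{eq:account} and Lemmas~\ref{lem:waste} and~\ref{lem:normal}. The miner earns $A$ by executing the best transaction at $x_0$ and trading back to the nearest point of $[L,R]$.
\end{proof}

Let $\OPT_c$ be the supremum of the profit over strategies with at most $c$ users' transactions.

\begin{lemma}\label{lem:short}
For $1\le c\le n$, we have $\OPT\le\lceil n/c\rceil\cdot\OPT_c$.
\end{lemma}
\begin{proof}
Cut a normal strategy into at most $\lceil n/c\rceil$ consecutive pieces, each with at most $c$ users' transactions. The \emph{score} of a piece is the sum of its gains minus the sum of its wastes. By~\eqref{eq:account}, it suffices to show that a positive score is at most $\OPT_c$.

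A piece with positive score contains a transaction of positive gain. Let $\TX$ be the first one, and let $x'$ be the state after it. Everything before $\TX$ contributes at most zero to the score. Build a new strategy as follows.
\begin{enumerate}
\item Execute $\TX$ at $x_0$, and trade from $\TX(x_0)$ to $x'$.
\item Execute the part of the piece after $\TX$.
\item Trade to the nearest point of $[L,R]$.
\end{enumerate}
By Lemmas~\ref{lem:waste} and~\ref{lem:gain}, the two new trades satisfy (i) and have no waste, and the gain of $\TX$ has not decreased. The transactions in step 2 start at the same states as before. The final potential is zero, so by~\eqref{eq:account} the profit is at least the score.
\end{proof}

\subsection{Approximation Algorithm}\label{sec:alg}
A \emph{pattern} is a word of length at most $3c+2$ whose letters are users' transactions or the two symbols ``rightward trade'' and ``leftward trade''. It may contain at most $c$ users' transactions, none of them twice. A pattern \emph{attains} $V$ if its trades can be given nonnegative sizes such that (i) holds and the profit is at least $V$. Trades of size zero are then dropped.

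\begin{algorithm}[ht]
\caption{Approximation for a constant product pool}\label{alg}
\KwIn{An instance $I$ and an integer $1\le c\le n$.}
\KwOut{A strategy and a lower bound $V$ on its profit.}
\lIf{$A=0$}{\Return the empty strategy and $V=0$}
Compute a rational $V$ with $A/2\le V\le A$\;
\lWhile{some pattern attains $2V$}{$V\leftarrow2V$}
\Return a strategy attaining $V$, together with $V$\;
\end{algorithm}

\begin{theorem}\label{thm:alg}
For a constant product pool with $x_0\in[L,R]$, Algorithm~\ref{alg} has ratio $2\lceil n/c\rceil$ and runs in time $(n+2)^{O(c)}|I|^{O(1)}$. It returns the sizes of the trades as real algebraic numbers.
\end{theorem}
\begin{proof}
If $A=0$, then $\OPT=0$. Otherwise the initial $V$ is attained by a single back-run. When the loop ends, no pattern attains $2V$, so $\OPT_c\le2V$ by Lemma~\ref{lem:normal}. Lemma~\ref{lem:short} gives the ratio.

For the running time, note that $L^2$ is rational and $R=L/\gamma$. So $A$ is an explicit number of degree at most two, and the initial $V$ can be computed in polynomial time. Since $\OPT_c\le cA$, the value $V$ is doubled at most $\log_2(2c)$ times. There are $(n+2)^{O(c)}$ patterns.

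To test a pattern, take the reserves $x_i,y_i>0$ after each letter as unknowns, subject to $x_iy_i=x_0y_0$. The users' amounts, the directions of the trades, condition (i) and the bound on the profit are all linear constraints in these unknowns. A system of $s$ polynomial equations and inequalities of degree at most $d$ in $k$ real unknowns, with integer coefficients of $b$ bits, can be decided in time $(sd)^{O(k)}b^{O(1)}$, and an algebraic solution can be found in that time if there is one~\cite{BPR}. Here $s,k=O(c)$ and $d=2$, and $c\le n$.
\end{proof}

\subsection{A Gap Reduction When $f>0$}\label{sec:gap}
From now on, fix a rational $f\in(0,1)$. Implicit constants may depend on it. Call an instance \emph{balanced} if the pool is a constant product pool, $x_0=y_0$, $p_x=p_y=1$, and the reserves and users' amounts are integers.

\begin{theorem}\label{thm:gap}
Let $G$ be a graph with $N$ vertices and maximum degree at most four. Let $1\le k\le N$, and let $m$ be a positive multiple of $(2\cdot3^8)^{\lceil N/k\rceil}$. In time $(mN)^{O(1)}$ one can construct a balanced instance with $n=(21k+1)m$ users' transactions and a rational $g>0$ such that
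\begin{itemize}
\item if $G$ is 3-colorable, then $\OPT\ge mg$;
\item otherwise, $\OPT=A\le2g$.
\end{itemize}
\end{theorem}

The proof passes through a packing problem. Write $\gamma=u/v$ with integers $0<u<v$, and fix a prime $p$ that does not divide $uv(v-u)$. A \emph{packing instance} consists of a power $P$ of $p$ and a list of positive integers $a_i\le P/3$. A set of indices is \emph{exact} if its integers sum to $P$. Let $\nu$ be the largest number of pairwise disjoint exact sets.

\subsubsection{Errors Do Not Cancel}
Put
\[
\sigma=\sqrt\gamma,\qquad t=1-\sigma,\qquad h(e)=\frac{\gamma e}{1+t^2e}.
\]
In suitable units, $h$ will describe a transaction that takes $x_0$ to $L$: started at distance $e$ to the right of $x_0$, it ends at distance $h(e)$ to the right of $L$. For $e\ge-1$ we have $1+t^2e\ge1-t=\sigma$, and therefore
\begin{equation}\label{eq:lip}
0<h'(e)=\frac{\gamma}{(1+t^2e)^2}\le1\qquad(e\ge-1).
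\end{equation}

\begin{lemma}\label{lem:padic}
Let $j\ge1$, and let $s_1,\dots,s_j$ be integers with $0<s_i<2P$ and $s_i\ne P$. Then the sequence
\[
e_0=0,\qquad e_i=h(e_{i-1})+s_i/P-1
\]
is well defined, and $|e_j|\ge(6vP)^{-2j}$.
\end{lemma}
\begin{proof}
Let $\val$ be an extension of the $p$-adic valuation to $\mathbb{Q}(\sigma)$, with $\val(0)=\infty$. Recall that $\val(a+b)\ge\min\{\val(a),\val(b)\}$, with equality when the two valuations differ. By the choice of $p$, we have $\val(\gamma)=\val(1-\gamma)=0$. Thus $\val(\sigma)=0$ and $\val(1\pm\sigma)\ge0$. Since $(1-\sigma)(1+\sigma)=1-\gamma$, it follows that $\val(t)=0$.

If $\val(e)<0$, then $\val(1+t^2e)=\val(e)$. So $h(e)$ is defined and has valuation $0$. Also $h(0)=0$. On the other hand $\val(s_i/P-1)<0$, because $0<|s_i-P|<P$ and $P$ is a power of $p$. By induction, $\val(e_i)<0$ for all $i\ge1$. In particular $e_j\ne0$.

To make this quantitative, let $\theta=vt^2=u+v-2\sqrt{uv}$. This is an algebraic integer whose conjugates have absolute value at most $4v$. We have $e_i=\alpha_i/\beta_i$, where $\alpha_0=0$, $\beta_0=1$ and
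\[
\alpha_i=Pu\,\alpha_{i-1}+(s_i-P)(v\beta_{i-1}+\theta\alpha_{i-1}),\qquad
\beta_i=P\,(v\beta_{i-1}+\theta\alpha_{i-1}).
\]
By induction, $\alpha_i$ and $\beta_i$ are algebraic integers of $\mathbb{Q}(\sigma)$ whose conjugates have absolute value at most $(6vP)^i$. The number $\alpha_j$ is nonzero and has at most two conjugates, whose product is a nonzero integer. Hence $|\alpha_j|\ge(6vP)^{-j}$, and the bound follows.
\end{proof}

\subsubsection{From Packing to MEV}
\begin{lemma}\label{lem:gadget}
Consider a packing instance with $n'$ integers, and let $m,J\ge1$ be integers. In time polynomial in $n',m,J$ and $\log P$, one can construct a balanced instance with $n=n'+m$ users' transactions and a rational $g>0$ such that $A\le2g$ and
\[
\min\{m,\nu\}\cdot g\;\le\;\OPT\;\le\;\Bigl(1+\nu+\Bigl\lfloor\frac{m}{J+1}\Bigr\rfloor\Bigr)\cdot A .
\]
All integers in the instance are at most $n^4P^{O(J)}$.
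\end{lemma}
\begin{proof}
\textbf{Construction.} We take $x_0=y_0=p_x=p_y=1$ and rescale at the end. Then $r(x)=1/x^2$, $L=\sigma$ and $R=1/\sigma$. Set
\[
\Delta=(6vP)^{-2J},\qquad \eta=\frac{\Delta}{20vn},\qquad \delta=\frac{\eta}{10v^3n},\qquad \tau=\delta\lceil t/\delta\rceil,\qquad \xi=1-\tau-\delta .
\]
These numbers are rational and can be computed in the stated time. Since $\sigma^3\ge v^{-2}$ and $t=f/(1+\sigma)\ge1/(2v)$, we have
\begin{equation}\label{eq:param}
\delta\le\frac{\sigma^3t\eta}{5n},\qquad 0\le\tau-t<\delta,\qquad \delta\le\sigma-\xi<2\delta,\qquad \xi\ge\sigma/2 .
\end{equation}
There are two kinds of users' transactions.
\begin{itemize}
\item Each $a_i$ gives a \emph{filler} $\Sell(\calX,\tau a_i/(\gamma P))$, which adds $\tau a_i/P$ to the state.
\item There are $m$ copies of the \emph{large} transaction $\Sell(\calY,(1/\xi-1)/\gamma)$, which takes $1$ to $\xi$.
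\end{itemize}

We also use the coordinate $z=(x-\sigma)/t$. In it, $L$ is at $0$, $x_0$ is at $1$, and $R$ is at $1+1/\sigma>2$. We need two estimates.
\begin{enumerate}
\item[(F)] A filler increases $z$ by an amount in $[a_i/P,\;a_i/P+\eta]$.
\item[(B)] A large transaction started at $z=1+e$, where $0\le e\le1/2$, ends in $[h(e)-\eta,\;h(e)]$. In particular it ends in $[-\eta,1/2]$.
\end{enumerate}
Estimate (F) is immediate from~\eqref{eq:param}. For (B), define $T_w$ for $0<w<1$ by $1/T_w(x)=1/x+1/w-1$. A large transaction acts as $T_\xi$. Substituting $x=1+te$ gives $T_\sigma(x)=\sigma+t\,h(e)$. For $1\le x\le3/2$ we have $T_w(x)\le wx$, so
\[
0\le T_\sigma(x)-T_\xi(x)=T_\sigma(x)\,T_\xi(x)\Bigl(\frac1\xi-\frac1\sigma\Bigr)\le x^2(\sigma-\xi)\le5\delta\le t\eta .
\]
This proves (B).

By (F), a filler executed at $x_0$ stays in $[L,R]$, so its arbitragable profit is zero. Therefore
\begin{equation}\label{eq:A}
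A=\phi(\xi)=\frac{(\sigma-\xi)^2}{\sigma^2\xi}\le\frac{8\delta^2}{\sigma^3},\qquad\text{and hence}\qquad mA<\sigma^3t^2\eta^2 .
\end{equation}

\textbf{Lower bound.} Let $g$ be the profit of the trade from $\xi$ to $1-\tau\le L$, that is,
\[
g=\phi(\xi)-\phi(1-\tau)=\frac1\xi-\frac1{1-\tau}-\frac\delta\gamma .
\]
The point $1-\tau$ is at most half as far from $L$ as $\xi$ is. By convexity $\phi(1-\tau)\le A/2$, so $g\ge A/2>0$.

Starting from $x_0$, the miner can execute a large transaction, make this trade, and then execute the fillers of an exact set. This satisfies (i), earns $g$, and ends exactly at $x_0$. It can be done $\min\{m,\nu\}$ times.

\textbf{Upper bound, step 1: all trades are short.} Fix a normal strategy with positive profit. It has at most $3n+2\le5n$ transactions. By~\eqref{eq:account} and Lemma~\ref{lem:gain}, its total waste is less than $mA$.

On $[L,R]$, each of $|\pi_+|$ and $|\pi_-|$ is monotone, with derivative at least $2/x^3\ge2\sigma^3$ in absolute value. Its integral over any subinterval of length $d$ is thus at least $\sigma^3d^2$. Taking $d=t\eta$, Lemma~\ref{lem:waste} and~\eqref{eq:A} show that no trade sweeps a $z$-interval of length $\eta$ inside $[0,2]$.

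We claim that every state has $z\in[-\eta,3/2]$ and every trade changes $z$ by at most $2\eta$. We use induction along the strategy.
\begin{itemize}
\item A rightward trade starts at some $z\in[-\eta,1]$ and cannot sweep $[z+\eta,z+2\eta]$.
\item A leftward trade starts at some $z\in[1,3/2]$ and cannot sweep $[z-\eta,z]$.
\item A filler starts in $[-\eta,1]$ and by (F) ends at most at $4/3+\eta\le3/2$.
\item A large transaction starts in $[1,3/2]$ and by (B) ends in $[-\eta,1/2]$.
\end{itemize}
In each case the claim is preserved.

\textbf{Upper bound, step 2: positive gains are rare.} Call a user's transaction \emph{productive} if its gain is positive. By Lemma~\ref{lem:gain}, it is large and ends at some $z\in[-\eta,0)$. If it starts at $z=1+e$, then (B) gives $h(e)<\eta$. As $h(e)\ge e/(2v)$ on $[0,1/2]$, we get
\begin{equation}\label{eq:productive}
0\le e<2v\eta .
\end{equation}

Let $B_0$ and $B_j$ be consecutive productive transactions, and let $B_1,\dots,B_{j-1}$ be the large transactions between them. Let $s_i$ be the sum of the integers of the fillers between $B_{i-1}$ and $B_i$. We show that
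\begin{equation}\label{eq:either}
j>J\qquad\text{or}\qquad s_i=P\text{ for some }i .
\end{equation}

The transaction $B_{i-1}$ ends in $[-\eta,1/2]$ and $B_i$ starts in $[1,3/2]$. So the displacement between them lies in $[1/2,\,3/2+\eta]$. By (F) and step 1, it differs from $s_i/P$ by at most $2\eta\cdot5n\le1/4$. Hence $0<s_i<2P$. If~\eqref{eq:either} fails, Lemma~\ref{lem:padic} applies, and its sequence satisfies $|e_j|\ge\Delta$.

For $1\le i\le j$, let $B_i$ start at $z=1+\tilde e_i$, and put $\tilde e_0=0$. Let $k_i$ count the transactions from $B_{i-1}$, included, to $B_i$, excluded. The transaction $B_{i-1}$ ends within $\eta$ of $h(\tilde e_{i-1})$. For $i\ge2$ this is (B), and for $i=1$ it holds because $B_0$ is productive. With (F) and step 1, we obtain
\[
\bigl|\tilde e_i-\bigl(h(\tilde e_{i-1})+s_i/P-1\bigr)\bigr|\le2\eta k_i .
\]
By~\eqref{eq:lip} and induction,
\[
|\tilde e_i-e_i|\le2\eta(k_1+\dots+k_i)\le10n\eta .
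\]
At each stage this bound and $\tilde e_i\ge0$ give $e_i\ge-1$, so~\eqref{eq:lip} does apply at the next stage. Finally, \eqref{eq:productive} for $B_j$ gives $|e_j|\le(2v+10n)\eta<\Delta$. This contradiction proves~\eqref{eq:either}.

Now consider all pairs of consecutive productive transactions. Their values of $j$ sum to less than $m$, so at most $\lfloor m/(J+1)\rfloor$ pairs have $j>J$. Different pairs enclose disjoint sets of fillers, so at most $\nu$ pairs have some $s_i=P$. There are thus at most $1+\nu+\lfloor m/(J+1)\rfloor$ productive transactions. Each has gain at most $A$, and the upper bound follows from~\eqref{eq:account} and Lemma~\ref{lem:normal}.

\textbf{Scaling.} The numbers $1/\delta$, $\tau/\delta$ and $\xi/\delta$ are integers. Multiply both reserves and all users' amounts by $uP\xi/\delta^2$. They become integers bounded by $vP/\delta^2\le n^4P^{O(J)}$. All profits, including $A$ and $g$, are multiplied by the same factor.
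\end{proof}

\subsubsection{From Tables to Packing}
A \emph{table} has a set of variables, called its scope, and a list of \emph{rows}, possibly with repetitions. Each row assigns values in $\{0,\dots,D-1\}$ to the scope. Given $K$ tables, a \emph{consistent selection} is a choice of one row from each table such that the chosen rows agree on all shared variables. A \emph{link} is a pair of distinct tables together with a variable in both scopes.

\begin{lemma}\label{lem:tables}
Let $K\ge4$, and let $d$ be $K$ plus the number of links. In polynomial time one can construct a packing instance with one integer per row and $P\le(KD)^{O(d)}$, whose exact sets are precisely the consistent selections.
\end{lemma}
\begin{proof}
We use numbers with $d+1$ digits in base $K^2D$. They are all less than $W=(K^2D)^{d+1}$. There is one digit for each table, one for each link, and a spare lowest digit.

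Let $b^*$ have digit $1$ at every table, $D-1$ at every link, and $0$ in the spare position. Let $P$ be the least power of $p$ with $P\ge(K^2+1)W$, and write $P-b^*=KQ+b_0$ with $0\le b_0<K$. Then $Q\ge KW$ and $KQ\le P<KQ+W$.

A row of table $i$ receives the integer $Q+b$, where $b$ has the following digits and is zero elsewhere.
\begin{itemize}
\item The digit of table $i$ is $1$.
\item Suppose a link joins table $i$ to table $i'$, and the row gives its variable the value $w$. The digit of the link is $w$ if $i<i'$, and $D-1-w$ if $i>i'$.
\item The spare digit is $b_0$ if $i=1$.
\end{itemize}
Each integer is less than $Q+W\le5Q/4\le P/3$.

Fewer than $K$ rows sum to less than $(K-1)(Q+W)\le KQ$, and more than $K$ rows sum to at least $(K+1)Q>P$. So an exact set has $K$ rows, and a set of $K$ rows is exact if and only if its numbers $b$ sum to $b^*+b_0$. No carries occur, as every digit is less than $KD$. The table digits match exactly when there is one row from each table. In that case the spare digit matches too, and the link digits match exactly when the rows agree.
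\end{proof}

\subsubsection{From Coloring to Tables}
We want a single coloring to produce enough selections to use every row. For this we split the coloring into random shares, so that what each table sees does not depend on the coloring.

\begin{lemma}\label{lem:color}
For $G,N,k,m$ as in Theorem~\ref{thm:gap}, one can construct in time $(mN)^{O(1)}$ a system of $21k$ tables with $m$ rows each, $D=3$ and $O(N)$ links, with the following property. If $G$ is 3-colorable, the rows can be partitioned into $m$ consistent selections. Otherwise there is no consistent selection.
\end{lemma}
\begin{proof}
Let $\ell=\lceil N/k\rceil$. Each edge meets at most six others, so we can greedily split the edges into seven matchings. Split each matching into $k$ \emph{groups} of at most $\ell$ edges. Empty groups are allowed. Orient the edges arbitrarily.

The variables take values in $\mathbb{F}_3$. They are $\alpha_i,\beta_i$ for each vertex $i$, and $\omega_e,\lambda_e,\mu_e$ for each edge $e$. Each group $E'$ has three tables, one for each of the following conditions, imposed on all $e=(i,j)\in E'$:
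\[
\text{(1) }\ \omega_e\ne0,\ \lambda_e=\omega_e(\alpha_i-\alpha_j);\qquad
\text{(2) }\ \omega_e\ne0,\ \mu_e=\omega_e(\beta_i-\beta_j);\qquad
\text{(3) }\ \lambda_e\ne\mu_e .
\]
The scope of a table consists of the variables in its condition. As $E'$ is a matching, the conditions have $18^{|E'|}$, $18^{|E'|}$ and $6^{|E'|}$ satisfying assignments. These numbers divide $m$. In each table we list all satisfying assignments equally often, for a total of $m$ rows. Every variable lies in at most four scopes, so there are $O(N)$ links.

Given a consistent selection, put $\chi_i=\alpha_i-\beta_i$ for every vertex that is not isolated. Each edge $e=(i,j)$ then satisfies $\omega_e(\chi_i-\chi_j)=\lambda_e-\mu_e\ne0$. So $G$ is 3-colorable.

Conversely, let $\chi$ be a proper coloring with values in $\mathbb{F}_3$. Label the edges by $1,\dots,\ell$, injectively within each group. Label the vertices by $1,\dots,8\ell$, injectively on the endpoints of each group. A greedy labeling works, since a vertex shares a group with at most $4(2\ell-1)$ others.

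A \emph{seed} is an element of $\mathbb{F}_3^{8\ell}\times\{\pm1\}^{\ell}$, so there are $(2\cdot3^8)^\ell$ seeds. Given a seed, let $\alpha_i$ be the entry of its first part at the label of $i$, and let $\omega_e$ be the entry of its second part at the label of $e$. Put $\beta_i=\alpha_i-\chi_i$, and define $\lambda_e,\mu_e$ by (1) and (2).

Fix a group and choose the seed uniformly. The variables $\alpha_i\in\mathbb{F}_3$ and $\omega_e\in\{\pm1\}$ of the group are independent and uniform. The same holds with $\beta_i$ in place of $\alpha_i$. So tables (1) and (2) each see a uniform satisfying assignment. Because the group is a matching, the pairs $(\alpha_i-\alpha_j,\omega_e)$ are independent and uniform in $\mathbb{F}_3\times\{\pm1\}$. As $\chi_i\ne\chi_j$, the map sending such a pair to
\[
(\lambda_e,\ \lambda_e-\mu_e)=\bigl(\omega_e(\alpha_i-\alpha_j),\ \omega_e(\chi_i-\chi_j)\bigr)
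\]
is a bijection of $\mathbb{F}_3\times\{\pm1\}$. So table (3) also sees a uniform satisfying assignment.

Take every seed $m/(2\cdot3^8)^\ell$ times. This gives $m$ assignments to all variables. Together they use each satisfying assignment of each table exactly as often as it is listed, so they partition the rows into consistent selections.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Lemmas~\ref{lem:color} and~\ref{lem:tables} give a packing instance with $21km$ integers and $\log P=O(N\log(2N))$. It has $\nu=m$ if $G$ is 3-colorable, and $\nu=0$ otherwise. Apply Lemma~\ref{lem:gadget} with $J=m$, so that $\lfloor m/(J+1)\rfloor=0$. In the first case $\OPT\ge mg$. In the second case $\OPT\le A\le 2g$, and $\OPT\ge A$ by Lemma~\ref{lem:gain}. All steps take time $(mN)^{O(1)}$.
\end{proof}

\subsection{Hardness of Approximation When $f>0$}\label{sec:hard}
On the instances of Theorem~\ref{thm:gap} we have $n\le22km$. An algorithm with ratio at most $n/(45k)$ therefore returns $V\ge45g/22>2g$ if $G$ is 3-colorable, and $V\le2g$ otherwise. So it decides whether $G$ is 3-colorable.

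\begin{theorem}\label{thm:main}
For every rational $f\in(0,1)$ and every $\eps>0$, it is NP-hard to approximate the miner's optimal profit under the greedy sequencing rule within $n^{1-\eps}$, even on balanced instances.
\end{theorem}
\begin{proof}
Deciding 3-colorability is NP-hard for graphs of maximum degree four~\cite{GJS}. Apply Theorem~\ref{thm:gap} with $k=N$ and $m=2\cdot3^8\cdot(45N)^{\lceil1/\eps\rceil}$. The construction takes polynomial time. Since $n^\eps\ge45N$, we have $n^{1-\eps}\le n/(45k)$.
\end{proof}

A smaller $k$ shows what would follow from saving even a power of $\log n$.

\begin{theorem}\label{thm:log}
Let $f\in(0,1)$ and $a>0$ be rational. If a polynomial time algorithm has ratio $n/(\log_2n)^a$ on balanced instances, then 3-colorability of $N$-vertex graphs of maximum degree four can be decided in time $2^{O(N^{1/(1+a)})}$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:gap} with
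\[
k=\bigl\lceil N^{a/(1+a)}\bigr\rceil,\qquad m=(2\cdot3^8)^{\lceil N/k\rceil}\cdot2^{\lceil(45k)^{1/a}\rceil}.
\]
Then $(\log_2n)^a\ge45k$, so the algorithm decides whether $G$ is 3-colorable. The total time is $(mN)^{O(1)}$, and $\log m=O(N^{1/(1+a)})$.
\end{proof}

\begin{remark}
With $k$ a large constant, the same argument shows that a polynomial time algorithm with ratio $o(n)$ would solve this coloring problem in time $O(2^{\eps N})$ for every $\eps>0$. That would contradict the Exponential Time Hypothesis (ETH)~\cite[Lemma~1]{cygan}. We do not offer this as a lower bound, because a recent preprint~\cite{eth}, which we have not verified, announces a refutation of the counting version of ETH, and that would refute ETH too. None of our theorems assumes ETH.
\end{remark}

Finally, taking $J$ to be a constant keeps the numbers small.

\begin{theorem}\label{thm:unary}
For every rational $f\in(0,1)$ and every constant $\rho\ge1$, it is NP-hard to approximate the miner's optimal profit within $\rho$, even on balanced instances whose integers are written in unary.
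\end{theorem}
\begin{proof}
We use the following consequence of the gap theorem of Hazan, Safra and Schwartz~\cite{HSS}. For every constant $C$ there is a constant $k\ge3$ such that, given a $k$-partite $k$-uniform hypergraph and an integer $m$, it is NP-hard to distinguish whether its largest matching has size at least $m$ or at most $m/C$. Take $C=\lceil7\rho\rceil$. We may assume that $m$ is at most the number of hyperedges. We may also assume $m\ge C$, since otherwise exhaustive search takes polynomial time.

Introduce one variable for each of the $k$ parts, ranging over its vertices. One table has all $k$ variables as its scope and lists the hyperedges. For each part, a further table has only that part's variable as its scope and lists each of its vertices once. Families of disjoint consistent selections then correspond to matchings. Lemma~\ref{lem:tables}, with $d=2k+1$, gives a packing instance in which $P$ is polynomially bounded and $\nu$ is the size of the largest matching.

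Apply Lemma~\ref{lem:gadget} with $J=C$. All integers in the resulting instance are polynomially bounded. If $\nu\ge m$, then $\OPT\ge mg$. If $\nu\le m/C$, then
\[
\OPT\le\Bigl(1+\frac{2m}{C}\Bigr)\cdot2g\le\frac{6mg}{C}<\frac{mg}{\rho}.
\]
An algorithm with ratio $\rho$ distinguishes the two cases.
\end{proof}

\section{Discussion and Open Problems}

\noindent\textbf{Additive Guarantees.}
Our lower bounds concern relative error, and they use transactions that are barely profitable. The additive error is easier to control. Consider a constant product pool with $r(x_0)=p_x/p_y$. Integrating $\pi_\pm$ shows that trading from $L$ or from $R$ to $x_0$ costs $\kappa=p_xx_0(1-\sqrt\gamma)^2/\gamma$. Suppose the miner runs the fee-free strategy of~\cite{LZL}, which returns to $x_0$ after each user's transaction, on just the transactions with $\AP>\kappa$. It earns
\[
\sum_i\max\{\AP(\TX^i)-\kappa,\,0\}\ \ge\ \OPT-n\kappa .
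\]
For $f=0.3\%$, $\kappa$ is about $2.3\cdot10^{-6}\,p_xx_0$. Is there a polynomial time approximation scheme when every positive arbitragable profit is at least a fixed fraction of $\kappa$?

\vspace{1.5mm}
\noindent\textbf{Bounded Precision.}
For unary inputs we exclude constant ratios only. The best ratio there could be polylogarithmic or polynomial in $n$. Our proof needs a number of bits that grows with the gap, because the separation in Lemma~\ref{lem:padic} shrinks exponentially with the number of attempts to return to $x_0$.

\vspace{1.5mm}
\noindent\textbf{Other Pools and Initial States.}
Lemma~\ref{lem:short} holds for every trading curve in our model, but Lemma~\ref{lem:padic} uses the algebraic form of the constant product curve. We do not know which other curves give the same hardness. We have also left aside initial states outside $[L,R]$, where the miner has an arbitrage profit that needs no user's transaction.

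\begin{thebibliography}{99}

\bibitem{daian} P. Daian, S. Goldfeder, T. Kell, Y. Li, X. Zhao, I. Bentov, L. Breidenbach, and A. Juels, ``Flash Boys 2.0: Frontrunning in decentralized exchanges, miner extractable value, and consensus instability,'' in \emph{IEEE S\&P}, 2020.

\bibitem{zhou} L. Zhou, K. Qin, C. F. Torres, D. V. Le, and A. Gervais, ``High-frequency trading on decentralized on-chain exchanges,'' in \emph{IEEE S\&P}, 2021.

\bibitem{FP} M. V. X. Ferreira and D. C. Parkes, ``Credible decentralized exchange design via verifiable sequencing rules,'' in \emph{STOC}, 2023.

\bibitem{LZL} Y. Li, M. Zhang, J. Li, E. Chen, X. Chen, and X. Deng, ``MEV makes everyone happy under greedy sequencing rule,'' arXiv:2309.12640, 2023.

\bibitem{clvr} R. McLaughlin, N. Chemaya, D. Liu, and D. Malkhi, ``CLVR ordering of transactions on AMMs,'' arXiv:2408.02634, 2024.

\bibitem{CWS} T.-H. H. Chan, K. Wu, and E. Shi, ``Mechanism design for automated market makers,'' in \emph{AFT}, 2025.

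\bibitem{trilemma} Y. Li, E. Shi, and M. Zhang, ``A trilemma in AMM mechanism design,'' arXiv:2605.27602, 2026.

\bibitem{BCL} M. Bartoletti, J. H. Chiang, and A. Lluch-Lafuente, ``Maximizing extractable value from automated market makers,'' in \emph{Financial Cryptography}, 2022.

\bibitem{rediswap} M. Zhang, S. Yang, and F. Zhang, ``RediSwap: MEV redistribution mechanism for CFMMs,'' arXiv:2410.18434, 2024.

\bibitem{miltersen} P. B. Miltersen, ``Safe quotes for retroactive liquidity pools,'' arXiv:2607.28522, 2026.

\bibitem{GJ} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{bosboom} J. Bosboom, E. D. Demaine, M. L. Demaine, J. Lynch, P. Manurangsi, M. Rudoy, and A. Yodpinyanee, ``Dissection with the fewest pieces is hard, even to approximate,'' arXiv:1512.06706, 2015.

\bibitem{cygan} M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, and A. Soca{\l}a, ``Tight lower bounds on graph embedding problems,'' arXiv:1602.05016, 2016.

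\bibitem{IKOS} Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, ``Zero-knowledge from secure multiparty computation,'' in \emph{STOC}, 2007.

\bibitem{tits} J. Tits, ``Free subgroups in linear groups,'' \emph{Journal of Algebra}, vol.~20, 1972.

\bibitem{BPR} S. Basu, R. Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., ch.~13. Springer, 2006.

\bibitem{GJS} M. R. Garey, D. S. Johnson, and L. Stockmeyer, ``Some simplified NP-complete graph problems,'' \emph{Theoretical Computer Science}, vol.~1, 1976.

\bibitem{eth} ``A refutation of \#ETH via ring CSPs, and its algorithmic consequences,'' arXiv:2612.34699, 2026.

\bibitem{HSS} E. Hazan, S. Safra, and O. Schwartz, ``On the complexity of approximating $k$-dimensional matching,'' in \emph{APPROX}, 2003, pp.~83--97. Also ECCC TR03-020.

\end{thebibliography}

\end{document}
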